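\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tavg}{T_{\rm avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Large Stepsize Federated Averaging with Heterogeneous Devices:\\
A Short Proof without Smoothness or Drift Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

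\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that Federated Averaging ({\tt FedAvg})
converges on separable multinomial logistic regression for all stepsizes and
all numbers of local steps, a theorem of Wong, Wai and Yau. The proof uses
three properties of the local losses: they are convex, they are Lipschitz, and
they are small on a common ball. The local drift and the quadratic term of the
server step are then handled together by one cancellation. We obtain the
average risk bound with the constants originally stated, and reduce its
dependence on the local work from quartic to quadratic. The accompanying bound
on the iterates is false as originally stated. We prove it with an additional
factor of two, and show that this factor is optimal.
\end{abstract}

\section{Introduction}
In federated learning, devices take several gradient steps on their own data
before a server combines the results \cite{mcmahan}. The local models move
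apart during these steps, the more so when the devices differ in data and in
speed. Classical analyses control this \emph{local drift} by taking stepsizes
that are small relative to the inverse smoothness constant
\cite{scaffold,wang}.

For logistic regression on separable data, this restriction is unnecessary. Wu
et al.~\cite{wu} bounded the average risk of gradient descent for every
stepsize. Crawshaw et al.~\cite{crawshaw} treated binary classification on
devices that take equal numbers of local steps. Wong, Wai and
Yau~\cite[Theorem 3]{wwy} then allowed any number of classes, unequal numbers
of local steps, and separate local and global stepsizes. Their proof, the only
one we know of in this generality, combines the technique of \cite{wu} with a
smoothness-based drift analysis. We ask:
\begin{center}
\textit{If the stepsizes need not respect the smoothness constant,
does the proof need smoothness at all?}
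\end{center}
It does not. Our contributions are as follows.
\begin{itemize}
\item We derive the theorem from one inequality for gradient descent on a
convex Lipschitz function (Lemma~\ref{lem:local}), proved by adding two
elementary estimates.
\item The resulting risk bound implies the one stated in \cite{wwy}, constants
included, and replaces its term $\eta_l^4T_{\max}^4$ by
$\mathcal{O}(\eta_l^2T_{\max}^2)$.
\item We correct the bound on the iterates in \cite{wwy}, and give two examples
showing that a correction is needed.
\end{itemize}
For completeness, we also give a condensed proof of the stable phase results of
\cite{wwy}.

\medskip\noindent{\bf Notations.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$
for the Euclidean inner product and norm, which for matrices are the Frobenius
ones. The $k$-th standard basis vector is $\mathbf{e}_k$, and
$[n]=\{1,\dots,n\}$.

\section{Problem Setup and FedAvg Algorithm}
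There are $m$ devices and $K\ge2$ classes. Device $i$ holds samples
$(\x_{i,j},y_{i,j})\in\mathbb{R}^d\times[K]$, $j\in[n_i]$, and $n=\sum_i n_i$.
For $\W\in\mathbb{R}^{K\times d}$ with rows $\w_k^\top$, the global, local and
sample losses are
\[
\cL(\W)=\sum_{i=1}^m\frac{n_i}{n}\cL_i(\W),\qquad
\cL_i(\W)=\frac1{n_i}\sum_{j=1}^{n_i}\ell_{i,j}(\W),\qquad
\ell_{i,j}(\W)=-\log\frac{\exp(\w_{y_{i,j}}^\top\x_{i,j})}
{\sum_{k}\exp(\w_k^\top\x_{i,j})}.
\]
Fix stepsizes $\eta_l,\eta_g>0$, integers $T_i\ge1$ and any $\W^{(0)}$. Round
$r\ge0$ of {\tt FedAvg} is
\begin{equation}\label{eq:fedavg}
\begin{aligned}
&\text{device $i$:}&& \D_{i,0}=\W^{(r)},\qquad
\D_{i,t+1}=\D_{i,t}-\eta_l\nabla\cL_i(\D_{i,t})\quad(0\le t<T_i),\\
&\text{server:}&& \W^{(r+1)}=\W^{(r)}
+\eta_g\sum_{i=1}^m\frac{n_i}{n}\big(\D_{i,T_i}-\W^{(r)}\big).
\end{aligned}
\end{equation}

The analyses in \cite{wu,crawshaw,wwy} telescope the squared distance from the
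iterates to a multiple of a separating classifier, and so does ours. They split
this reference point into a part with small loss and further parts that absorb
error terms through the margin, which is the \emph{split comparator} technique
of \cite{wu}. Related perceptron arguments for centralized gradient descent
appear in \cite{bao,musat}. We use instead an idea from the study of convex
inequalities: when a ball is feasible, test the gradient inequality at the
point of the ball that lies furthest along the gradient. See Polyak
\cite{polyak} and the proof of \cite[Lemma 1]{bauschke}. What we add is that
the term gained in this way pays for a whole local trajectory and for the
server step at once.

The assumptions are those of \cite{wwy}.
\begin{assumption}[Bounded Features]\label{ass:bdd}
$\|\x_{i,j}\|\le1$ for all $i,j$.
\end{assumption}
\begin{assumption}[Separability]\label{ass:sep}
Some $\gamma>0$ and some $\W_\star$ with $\|\W_\star\|\le1$ satisfy
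$(\w_{\star,y_{i,j}}-\w_{\star,k})^\top\x_{i,j}\ge\gamma$ for all $i,j$ and
$k\ne y_{i,j}$.
\end{assumption}

\section{Large Stepsize Convergence Analysis}
We state the results first and then prove them. Let $\bar\eta=\eta_g\eta_l$,
$\Tavg=\sum_i n_iT_i/n$, $T_{\min}=\min_iT_i$ and $T_{\max}=\max_iT_i$. For a
horizon of $R$ rounds, put
\[
\lambda:=\max\big\{0,\ \log(\gamma^2\bar\eta R(K-1)\Tavg)\big\},\qquad
\tau:=\max\big\{\bar\eta\Tavg,\ 2\eta_lT_{\max}-1\big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:bdd} and \ref{ass:sep} hold. For all
$\eta_g,\eta_l>0$ and $R\ge1$,
\begin{align}
\frac1R\sum_{r=0}^{R-1}\cL(\W^{(r)})
&\le\frac{\|\W^{(0)}\|^2}{\bar\eta RT_{\min}}
+\frac{2(1+\lambda^2+\tau^2)}{\bar\eta\gamma^2RT_{\min}},\label{eq:risk}\\
\|\W^{(R)}\|&\le\|\W^{(0)}\|+\frac{2(1+\lambda+\tau)}{\gamma}.\label{eq:norm}
\end{align}
\end{theorem}

Since $2z-1\le z^2$, we have
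$0<\tau\le\max\{\bar\eta\Tavg,\eta_l^2T_{\max}^2\}$, and hence
\[
\lambda^2+\tau^2\le\log^2(\gamma^2\bar\eta R(K-1)\Tavg)
+\bar\eta^2\Tavg^2+\eta_l^4T_{\max}^4 .
\]
Substituting this into \eqref{eq:risk} gives exactly the risk bound stated in
\cite[Theorem 3]{wwy}. (The argument there expands the square of a sum of three
terms with a factor $2$ where a factor $3$ is needed. Our proof confirms the
stated constant.)

The bound on the iterates is stated in \cite{wwy} as
\begin{equation}\label{eq:printed}
\|\W^{(R)}\|\le\|\W^{(0)}\|+
\frac{\sqrt2+\log(\gamma^2\bar\eta R(K-1)\Tavg)+\bar\eta\Tavg
+\eta_l^2T_{\max}^2}{\gamma}.
\end{equation}
This cannot hold in general. Its right side tends to $-\infty$ as
$\eta_g\to0$, so the logarithm must be replaced by $\lambda$. Moreover, its
derivation counts the norm of the reference point once, whereas the triangle
inequality produces it twice. The bound \eqref{eq:norm} implies
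\eqref{eq:printed} with $\lambda$ in place of the logarithm and with the
fraction doubled. Section~\ref{sec:ex} shows that no factor below $2$ suffices.

The next result contains \cite[Theorem 4 and Corollary 6]{wwy}, with the
constant $16$ lowered to $10$. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:stable}
Let Assumptions \ref{ass:bdd} and \ref{ass:sep} hold. Suppose that
$\max_i|T_i/\Tavg-1|\le\delta:=\gamma/(20\sqrt K)$ and that, for some $s\ge0$,
\begin{equation}\label{eq:thr}
\cL(\W^{(s)})\le\min\Big\{\frac1{2n},\ \frac1{4\bar\eta\Tavg},\
\frac{\gamma\Tavg}{40n\eta_lT_{\max}^2\sqrt K}\Big\}.
\end{equation}
Then $(\cL(\W^{(r)}))_{r\ge s}$ is decreasing, and
$\cL(\W^{(r)})\le10/(\bar\eta\Tavg\gamma^2(r-s))$ for all $r>s$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
The first lemma collects all that we need to know about the loss.

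\begin{lemma}\label{lem:ball}
Each $\cL_i$ is convex with $\|\nabla\cL_i\|\le\sqrt2$. For any
$c,\theta\ge0$, it is at most $\epsilon:=(K-1)\log(1+e^{2\theta-c})$ on the
closed ball of radius $\sqrt2\,\theta$ around $\U:=(c/\gamma)\W_\star$.
\end{lemma}
\begin{proof}
For a sample $(\x,y)$ and $k\ne y$, let
$\Z_k=(\mathbf{e}_y-\mathbf{e}_k)\x^\top$. Then $\|\Z_k\|\le\sqrt2$,
$\ip{\Z_k}{\W_\star}\ge\gamma$, and the loss of the sample is
\begin{equation}\label{eq:lse}
\ell(\V)=\log\Big(1+\sum_{k\ne y}e^{-\ip{\Z_k}{\V}}\Big).
\end{equation}
This log-sum-exp is convex, and its gradient is a convex combination of
$\mathbf0$ and the $-\Z_k$. On the ball, $\ip{\Z_k}{\V}\ge c-2\theta$, so
$\ell(\V)\le\log(1+(K-1)e^{2\theta-c})\le\epsilon$ by Bernoulli's inequality.
Now average over the samples of device $i$.
\end{proof}

The second lemma is the key step. It relates the \emph{average} gradient along
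a trajectory to the loss at its \emph{starting point}.

\begin{lemma}\label{lem:local}
Let $f$ be convex and differentiable with $\|\nabla f\|\le M$, and let
$f\le\epsilon$ on the closed ball of radius $M\theta$ around $\U$. Starting
from $\D_0=\W$, set $\g_t=\nabla f(\D_t)$ and $\D_{t+1}=\D_t-\eta\g_t$. If
$0<\eta T\le\theta$, then $\bar\g=\frac1T\sum_{t=0}^{T-1}\g_t$ satisfies
\[
\ip{\bar\g}{\U-\W}+\theta\|\bar\g\|^2\le\epsilon-f(\W).
\]
\end{lemma}
\begin{proof}
Let $0\le t<T$. The tangent plane of $f$ at $\D_t$ lies below $f$, so its
maximum over the ball is at most $\epsilon$:
\begin{equation}\label{eq:tangent}
f(\D_t)+\ip{\g_t}{\U-\D_t}+M\theta\|\g_t\|\le\epsilon .
\end{equation}
Since $f$ is $M$-Lipschitz and $\W-\D_t=\eta\sum_{u<t}\g_u$,
\begin{equation}\label{eq:drift}
f(\W)-f(\D_t)+\ip{\g_t}{\D_t-\W}
\le\eta\sum_{u<t}\big(M\|\g_u\|-\ip{\g_t}{\g_u}\big)
\le\frac\theta T\sum_{u<T}\big(M\|\g_u\|-\ip{\g_t}{\g_u}\big).
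\end{equation}
The last step holds because $\eta\le\theta/T$ and every summand is nonnegative,
by Cauchy--Schwarz. Add \eqref{eq:tangent} and \eqref{eq:drift} and average
over $t$. The term $\frac{M\theta}{T}\sum_{t<T}\|\g_t\|$ appears on both sides
and cancels, leaving
$f(\W)+\ip{\bar\g}{\U-\W}\le\epsilon-\theta\|\bar\g\|^2$.
\end{proof}

We now prove the theorem. Let $a=\bar\eta\Tavg$ and $\theta=(\tau+1)/2$, so
that $\theta\ge a/2$ and $\theta\ge\eta_lT_i$ for every $i$. Take $\U$ and
$\epsilon$ from Lemma~\ref{lem:ball}, with $c\ge0$ to be chosen. Let $\bar\g_i$
be the average of the $T_i$ gradients computed by device $i$ in round $r$. As
in \cite{wang}, we write the server update in \eqref{eq:fedavg} as
\begin{equation}\label{eq:server}
\W^{(r+1)}=\W^{(r)}-a\sum_i\pi_i\bar\g_i,\qquad
\pi_i:=\frac{n_iT_i}{n\Tavg},\qquad\sum_i\pi_i=1 .
\end{equation}
Expand the square and use
$\|\sum_i\pi_i\bar\g_i\|^2\le\sum_i\pi_i\|\bar\g_i\|^2$. Then apply
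Lemma~\ref{lem:local} to each device with $M=\sqrt2$, noting that
$a\pi_i\ge\bar\eta T_{\min}n_i/n$ and $\cL_i\ge0$:
\begin{align*}
\|\W^{(r+1)}-\U\|^2-\|\W^{(r)}-\U\|^2
&\le2a\sum_i\pi_i\Big(\ip{\bar\g_i}{\U-\W^{(r)}}+\theta\|\bar\g_i\|^2\Big)\\
&\le2a\epsilon-2\bar\eta T_{\min}\cL(\W^{(r)}).
\end{align*}
By the definition of $\lambda$, we have
$\gamma^2aR\epsilon\le E:=e^\lambda\log(1+e^{\tau+1-c})$. Summing over $r<R$
therefore gives
\begin{equation}\label{eq:master}
\|\W^{(R)}-\U\|^2+2\bar\eta T_{\min}\sum_{r<R}\cL(\W^{(r)})
\le\|\W^{(0)}-\U\|^2+\frac{2E}{\gamma^2}.
\end{equation}
Dropping either term on the left and using $\|\U\|\le c/\gamma$, we get
\begin{equation}\label{eq:two}
\bar\eta T_{\min}\sum_{r<R}\cL(\W^{(r)})
\le\|\W^{(0)}\|^2+\frac{c^2+E}{\gamma^2},\qquad
\|\W^{(R)}\|\le\|\W^{(0)}\|+\frac{2c+\sqrt{2E}}{\gamma}.
\end{equation}
The choice $c=\lambda+\tau$ gives $E\le e$, which already proves the theorem up
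to absolute constants. For the stated constants, choose $c$ as follows.
\begin{itemize}
\item If $\lambda\ge2$, take $c=\tau+\lambda-1$. Then $E\le e^2<8\le4\lambda$
and $c^2\le2\tau^2+2(\lambda-1)^2$.
\item If $\lambda<2$, take $c=\tau$. The function $e^\lambda/(1+\lambda^2)$ is
increasing, so it is below $e^2/5<3/2$. As $\log(1+e)<4/3$, we get
$E\le2(1+\lambda^2)$.
\end{itemize}
In both cases $c^2+E\le2(1+\lambda^2+\tau^2)$ and
$2c+\sqrt{2E}\le2(1+\lambda+\tau)$. Thus \eqref{eq:two} yields \eqref{eq:risk}
and \eqref{eq:norm}. \qed

\begin{remark}
The proof in \cite{wwy} uses a reference point in three parts, a Hessian bound,
a recursion for the squared drift, and two inequalities relating
$\ip{\nabla\ell}{\W_\star}$ and $\|\nabla\ell\|^2$ to the probability assigned
to the wrong labels. None of these is needed above. The saving comes from
keeping the inner products in \eqref{eq:drift} with their sign. Once the sum is
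extended to all $u<T$, they average to $-\theta\|\bar\g\|^2$, which is the term
that the server step requires. This is also why $\tau$ is a maximum rather than
a sum. Lemma~\ref{lem:local} holds verbatim for subgradients, so the argument
applies equally to nonsmooth losses such as the hinge loss.
\end{remark}

\subsection{Proof of Theorem \ref{thm:stable}}
Here we keep the strategy of \cite{crawshaw,wwy}, which is to show that the
server direction is close to $\nabla\cL$. We use the descent inequality for
$\log\cL$ as in \cite{wwy}, and read off both conclusions from one application
of it.

By \eqref{eq:lse}, $\nabla\ell=-\sum_{k\ne y}p_k\Z_k$ and
$0\preceq\nabla^2\ell\preceq\sum_{k\ne y}p_k\Z_k\otimes\Z_k$, where the softmax
probabilities $p_k$ satisfy $\sum_{k\ne y}p_k=1-e^{-\ell}\le\ell$. Hence every
$f\in\{\cL,\cL_1,\dots,\cL_m\}$ obeys $\|\nabla f\|\le\sqrt2f$ and
$0\preceq\nabla^2f\preceq2f\,\mathbf I$. In particular
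$\nabla^2\log f\preceq2\mathbf I$, so
\begin{equation}\label{eq:log}
\log f(\W-\V)\le\log f(\W)-\frac{\ip{\nabla f(\W)}{\V}}{f(\W)}+\|\V\|^2 .
\end{equation}

Suppose that $\W=\W^{(r)}$ meets the threshold \eqref{eq:thr}, and write
$L=\cL(\W)$ and $L_i=\cL_i(\W)\le nL$. Then
$\eta_lT_{\max}L_i\le\delta/2<1$, because $\gamma\le\sqrt2$. By \eqref{eq:log}
and induction on $t$, the iterates $\D_{i,t}$ stay in the convex set
$\{\cL_i\le L_i\}$. On this set, $\nabla\cL_i$ has norm at most $\sqrt2L_i$ and
is $2L_i$-Lipschitz. Thus
$\|\D_{i,t}-\W\|\le\sqrt2\eta_lT_iL_i\le\delta/\sqrt2$, and
\[
\Big\|\frac{T_i}{\Tavg}\bar\g_i-\nabla\cL_i(\W)\Big\|
\le\delta\|\bar\g_i\|+\|\bar\g_i-\nabla\cL_i(\W)\|
\le2\sqrt2\,\delta L_i\le\frac{\gamma L_i}{10}.
\]
On the other hand, $\ell_{i,j}(\W)\le nL\le1/2$, so
\[
\|\nabla\cL(\W)\|\ge-\ip{\nabla\cL(\W)}{\W_\star}
\ge\frac\gamma n\sum_{i,j}\big(1-e^{-\ell_{i,j}(\W)}\big)\ge\frac{\gamma L}2 .
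\]
Together, these give
$\|\sum_i\pi_i\bar\g_i-\nabla\cL(\W)\|\le\frac15\|\nabla\cL(\W)\|$. Applying
\eqref{eq:log} to the step \eqref{eq:server}, with $aL\le1/4$, yields
\[
\log\frac{\cL(\W^{(r+1)})}{L}
\le-\Big(\frac45-\frac14\cdot\frac{36}{25}\Big)\frac aL\|\nabla\cL(\W)\|^2
\le-\frac{a\gamma^2L}{10}.
\]
Since $e^z\ge1+z$, it follows that
$1/\cL(\W^{(r+1)})\ge1/\cL(\W^{(r)})+a\gamma^2/10$. The loss decreases, so the
threshold is met again in the next round. Induction and summation over the
rounds finish the proof. \qed

\section{Examples for the Bound on the Iterates}\label{sec:ex}
The following examples violate \eqref{eq:printed} while its logarithm is
positive. Both have one device, with $T_1=1$ and $\eta_l=1$.

\subsection{Effect of a Large Global Stepsize}
Take $K=2$, $d=1$ and the single sample $(1,1)$, with
$\W_\star=(1,-1)^\top/\sqrt2$ and $\gamma=\sqrt2$. Let $R=1$, $\eta_g=\eta>1$
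and $\W^{(0)}=-(\log\eta)\W_\star$. Then
\[
\W^{(1)}=\Big(\frac{\sqrt2\,\eta}{1+\eta^{-\sqrt2}}-\log\eta\Big)\W_\star,
\qquad\text{so}\qquad
\|\W^{(1)}\|=(2-o(1))\frac\eta\gamma\quad\text{as }\eta\to\infty .
\]
The right side of \eqref{eq:printed} is $(1+o(1))\eta/\gamma$. At $\eta=100$,
for instance, the norm exceeds $136$ while \eqref{eq:printed} bounds it by less
than $81$. The right side of \eqref{eq:norm} is $(2+o(1))\eta/\gamma$, so its
factor $2$ is optimal.

\subsection{Effect of Many Classes}
The coefficient of the logarithm in \eqref{eq:printed} is also too small, even
with $\eta_g=1$ and $\W^{(0)}=\mathbf0$. Fix $\gamma\in(0,1)$ and
$b=\sqrt{1-\gamma^2}$. Take $\x_1=(\gamma,0)^\top$ and $\x_2=(\gamma,b)^\top$,
both with label $1$, and $\W_\star=\mathbf e_1\mathbf e_1^\top$. For $K\ge3$,
set $\kappa=K/(K-1)$, $h=\kappa^{-1}\log(K-1)$ and
$R=\lceil4h/\gamma^2\rceil$. By symmetry, $\W^{(r)}$ has a first row $\w^{(r)}$
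and all other rows equal to $-\w^{(r)}/(K-1)$, where
\[
\w^{(r+1)}=\w^{(r)}+\tfrac12(q_1\x_1+q_2\x_2),\qquad
q_j=\frac{1}{1+\exp\big(\kappa(\ip{\w^{(r)}}{\x_j}-h)\big)} .
\]
Both coordinates of $\w^{(r)}$ increase with $r$. The first gains at least
$\gamma/4$ per round until it exceeds $h/\gamma$. The second gains at least
$b/4$ in each round $r\le h$, because $\|\w^{(r)}\|\le r$. Therefore
\[
\|\W^{(R)}\|\ge\frac h\gamma\sqrt{1+\gamma^2b^2/16},
\]
whereas the right side of \eqref{eq:printed} is $(1+o(1))h/\gamma$ as
$K\to\infty$.

\section{Conclusion}
The convergence of {\tt FedAvg} with arbitrary stepsizes and heterogeneous
devices follows from convexity, bounded gradients and a common ball of small
loss. Separability serves only to supply such a ball, of whatever radius the
stepsizes demand. It would be interesting to know whether
Lemma~\ref{lem:local} has an equally short counterpart for stochastic local
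updates.

\end{document}
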